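\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}

\title{The cost of local deformations: sharp trunk-dimension bounds for learning the Poisson equation on sliding geometries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xiao, Jin and Tang proposed to handle a locally changing geometry by a deformation that is the identity on the main body and may jump where the changing part is attached. We determine what this costs for their example, a block sliding along a flat wall, and for two three-dimensional analogues. We study the Poisson equation with zero boundary values and a positive entire source, such as $f\equiv1$. The models are those whose output lies in a fixed space of dimension $p$, as with the trunk of MIONet. There are three findings. (1) On the planar example, both of their subframeworks, D2D and D2E, have best $L^2$ error of exact order $p^{-5/3}$. (2) Allow all deformations, continuous or not, that move only a fixed subset of the main body of small area $\delta$. The best D2D error then lies between $c\,p^{-5/3}e^{-C\delta p}$ and $C\,p^{-5/3}e^{-c\delta p}$. The upper bound is attained by lowering the jump to depth $\delta$, whereas no choice of deformation improves D2E. (3) In three dimensions the D2D law holds with $p^{-\sigma}$ in place of $p^{-5/3}$ and $\delta\sqrt p$ in place of $\delta p$. Here $\sigma=5/6$ for a round block, while for a square block $\sigma$ is given by a spherical eigenvalue and lies in $(13/12,5/4)$. The smoother cross-section is thus the harder one.
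\end{abstract}

\section{Introduction}

Neural operators such as DeepONet \cite{deeponet} and MIONet \cite{mionet} predict the solution of a PDE as a linear combination of $p$ trunk functions. When the domain varies, one usually pulls the problem back to a reference domain, as in Geo-FNO \cite{geofno} and DIMON \cite{dimon}. Xiao, Jin and Tang \cite{xjt} gave a convergence theory for this approach and distinguished two subframeworks. The trunk lives on the reference domain in D2D, and on a physical bounding box in D2E. A distinctive feature of their theory is that the deformation may be discontinuous. A large system with one changing part can then be treated by the identity on the main body and a separate map on that part. Their example is a small square sliding on a large one \cite[Sections 4.2.1 and 5.3]{xjt}. They prove no rates, and they regard D2E as the better subframework.

Rates are known in neighbouring settings. Harbrecht and Schwab \cite{hs} prove upper bounds for affine-parametric families of global diffeomorphisms by means of shape holomorphy; see also \cite{cd}. The error of a linear trunk is bounded below by the tail of a covariance spectrum \cite{lmk}. For translates of one fixed profile, the error of the best linear space decays algebraically \cite{or}, and it is described by Fourier coefficients in \cite{agu}. Slow decay on a fixed background mesh was observed numerically in \cite{kbr}. Registration \cite{taddei} is designed to remove such decay, and its limits for transport problems are studied in \cite{rw}. To our knowledge, none of this work says how much of a geometry must be deformed to reach a given accuracy. We answer this question, up to constants, for sliding blocks.

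\textbf{Contributions.} For the problem and the models of Section \ref{sec:setup} we prove the following.
\begin{itemize}
\item On the example of \cite{xjt}, the best error of D2D with their deformation, and of D2E, has exact order $p^{-5/3}$.
\item One lower bound covers all deformations that are the identity outside a fixed set of small volume $\delta$ in the main body. It holds in mean square, the form of the training loss.
\item An explicit discontinuous deformation, with distortion bounded independently of $\delta$ on each of its two pieces, matches this bound up to constants in the prefactor and in the exponential. On the planar example it makes D2D converge exponentially for every $\delta>0$, while D2E stays algebraic.
\item We find the exact D2D exponents for round and square blocks in three dimensions. All results allow a main body of arbitrary shape away from the track.
\end{itemize}

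Several ingredients are classical. Harmonic functions are exponentially compressible across a buffer zone, a fact exploited in \cite{bl,sp}. Counting concentrated band-limited functions by a trace goes back to Landau \cite{landau}. Our corner estimates are of the type found in \cite{grisvard,mr}, and the contrast between discs and polygons parallels the one for Fourier transforms of their indicator functions \cite{bct}.

Section \ref{sec:setup} fixes the problem. Section \ref{sec:general} gives the bounds under two assumptions on the junction of block and wall, and Section \ref{sec:examples} treats three cross-sections that satisfy them. Section \ref{sec:conclusions} concludes. The longer proofs are in the appendices.

\section{Problem setup}\label{sec:setup}

Let $d\ge2$ and $k=d-1$, and write points as $(x,y)\in\R^k\times\R$. Put
\[
I=(0,1)^k,\qquad Q=I\times(-1,0),\qquad A=[0.3,0.7]^k,\qquad a_0=(0.5,\dots,0.5).
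\]
The \emph{main body} is any bounded open set $M$ with $Q\subset M\subset\{y<0\}$. The block has a nonempty open \emph{cross-section} $F\subset(-0.15,0.15)^k$. The domains are
\begin{equation}
\Omega(a)=M\cup\big((F+a)\times[0,0.3)\big),\qquad a\in A,
\end{equation}
and the reference domain is $\Omega_0=\Omega(a_0)$. We call $(F+a_0)\times\{0\}$ the \emph{base} and its relative boundary the \emph{rim}. For $d=2$, $M=Q$ and $F=(-0.15,0.15)$, this is the example of \cite{xjt}, shifted down by one.

Let $V$ be a closed box containing all $\Omega(a)$, and let $u_a\in H_0^1(\Omega(a))$ solve $-\Delta u_a=f$. Unless stated otherwise, \emph{$f$ is a fixed entire function that is positive on $V$}.

A deformation system $\D$ is a family of Borel bijections $\D[\Omega(a)]:\Omega_0\to\Omega(a)$. With $da$ the uniform probability measure on $A$, the best errors of the two subframeworks are
\begin{align}
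E_p(\D)&=\inf_{\substack{W\subset L^2(\Omega_0)\\ \dim W\le p}}\Big(\int_A\dist_{L^2(\Omega_0)}\big(u_a\circ\D[\Omega(a)],W\big)^2da\Big)^{1/2},&&\text{(D2D)}\\
E_p^{\rm ext}&=\inf_{\substack{W\subset L^2(V)\\ \dim W\le p}}\Big(\int_A\dist_{L^2(\Omega(a))}(u_a,W)^2da\Big)^{1/2}.&&\text{(D2E)}
\end{align}
The squares of these quantities bound from below the population versions of the losses in \cite[Section 3.3]{xjt}, for every model with a $p$-dimensional output space, whatever its encoder and branch nets. Replacing the mean square by the supremum over $a$ defines $\overline E_p(\D)\ge E_p(\D)$ and $\overline E_p^{\rm ext}\ge E_p^{\rm ext}$.

In \cite{xjt}, $\D$ must depend continuously on $a$ in $L^2$. Our constructions do. Our lower bounds do not need this, if the first integral is read as a lower integral.

\begin{definition}
The system $\D$ is \textbf{$\delta$-local} if there is a Borel set $S\subset Q$, independent of $a$, such that $|Q\setminus S|\le\delta$ and every $\D[\Omega(a)]$ is the identity on $S$.
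\end{definition}

Nothing is required of $\D$ outside $S$. Throughout, $c,C>0$ may depend on $M$, $F$, $V$, the source or source class, and the constants in the assumptions below. They never depend on $a$, $p$, $\delta$ or $\D$.

\section{General bounds for local deformations}\label{sec:general}

\subsection{Lowering the cut}

Define
\[
\zeta(x,y)=\min\Big\{1,\ \tfrac{10}3\dist_\infty(x,\R^k\setminus I),\ \tfrac{10}3(1+y)_+\Big\},\qquad
\Phi_a(x,y)=\big(x+\zeta(x,y)(a-a_0),\,y\big).
\]
For fixed $y$, the displacement is a $\frac23$-contraction in the maximum norm. Hence the $\Phi_a$ are uniformly bi-Lipschitz bijections of $\R^d$. They fix $\{y<0\}\setminus Q$ pointwise and map $\Omega_0$ onto $\Omega(a)$. They act as translations on the block and on the set $\mathcal O$ of points of $\Omega_0$ within distance $0.05$ of the base.

Since $\Phi_a$ preserves $y$, the formula
\begin{equation}\label{eq:cut}
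\D_\delta[\Omega(a)]=\begin{cases}\Phi_a,&y\ge-\delta,\\ \mathrm{id},&y<-\delta,\end{cases}\qquad 0\le\delta\le1,
\end{equation}
defines a $\delta$-local system. The deformation of \cite{xjt} is $\D_0$.

Let $v_a=u_a\circ\Phi_a$, and let $g_a$ be the trace of $u_a$ on $I\times\{0\}$. For $n\in\{1,2,\dots\}^k$ let $e_n(x)=\prod_i\sqrt2\sin(\pi n_ix_i)$. Define $w_a=0$ on $M\setminus Q$, and on $Q$ set
\begin{equation}\label{eq:w}
w_a(x,-s)=\sum_n\mu_n(s)\langle g_a,e_n\rangle e_n(x),\qquad \mu_n(s)=\frac{\sinh(\pi|n|(1-s))}{\sinh(\pi|n|)}.
\end{equation}
Put $r_a=u_a-w_a$ on $M$. The next lemma shows that only $w_a$ can be hard to approximate.

\begin{lemma}\label{lem:split}
The maps $a\mapsto v_a\in H_0^1(\Omega_0)$ and $a\mapsto r_a\in L^2(M)$ extend to bounded holomorphic maps on a complex neighbourhood of $A$ that does not depend on $f$. On the block and on $\mathcal O$, we have $-\Delta v_z=f(x+z-a_0,y)$. Each of the families $\{v_a\}$ and $\{r_a\}$ lies within $Ce^{-cp^{1/k}}$ of a space of dimension $p$.
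\end{lemma}
\begin{proof}
See Appendix \ref{app:split}.
\end{proof}

\subsection{Assumptions on the junction}

Both assumptions involve one exponent $\beta\in(k/2,5k/2)$. We write $\widehat G(\xi)=\int G(x)e^{-i\xi\cdot x}dx$.

\begin{assumption}[decay assumption]\label{ass:decay}
There are an integer $m_0$ and positive numbers $b(n)$ with
\begin{equation}\label{eq:b}
b(n)\le C(n_1\cdots n_k)^{-\beta/k},\qquad \#\{n:b(n)\ge R^{-\beta}\}\le CR^k\quad(R\ge1),
\end{equation}
such that the following holds. If $v\in H_0^1(\Omega_0)$ has $\Delta v\in C^{m_0}(\mathcal O)$, then its trace $G$ on $\{y=0\}$ satisfies
\[
|\widehat G(\xi)|\le C\big(\norm v_{L^2}+\norm{\Delta v}_{C^{m_0}(\mathcal O)}\big)\,b(n)\qquad\text{whenever }|\xi_i|=\pi n_i\text{ for all }i.
\]
\end{assumption}

\begin{assumption}[non-degeneracy assumption]\label{ass:nondeg}
Let $D_h$ be the product of the centred second differences of step $h$ in the variables $x_1,\dots,x_k$. Then $\norm{D_hg_a}_{L^2}^2\ge ch^{2\beta-k}$ for all small $h$, uniformly in $a\in A$.
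\end{assumption}

The rate is governed by
\begin{equation}\label{eq:sigma}
\sigma=\frac{2\beta+1-k}{2k}.
\end{equation}

\subsection{Matching bounds}

\begin{theorem}[lower bound]\label{thm:lower}
Under Assumptions \ref{ass:decay} and \ref{ass:nondeg}, there is $\delta_0>0$ such that, for all $0\le\delta\le\delta_0$, all $\delta$-local systems $\D$ and all $p\ge1$,
\[
E_p(\D)\ge c\,p^{-\sigma}\exp\big(-C\delta p^{1/k}\big).
\]
Moreover $E_p^{\rm ext}\ge c\,p^{-\sigma}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\begin{theorem}[upper bound]\label{thm:upper}
Under Assumption \ref{ass:decay}, for all $0\le\delta\le1$ and $p\ge1$,
\[
\overline E_p(\D_\delta)\le C\,p^{-\sigma}\exp\big(-c\delta p^{1/k}\big).
\]
If the source ranges instead over the unit ball of $C^m(V)$ with $m\ge m_0$, then one space of dimension $p$ serves all sources and all $a$, with the additional error $Cp^{-m/(2d-1)}$.
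\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The unit ball of $C^m(V)$ contains $f\equiv1$. For all large $m$, the worst-case error of $\D_0$ on this ball therefore has exact order $p^{-\sigma}$. Smoother sources do not improve the rate unless the cut is moved. For a fixed source, solving the two bounds for $p$ gives the required trunk dimension.

\begin{corollary}\label{cor:p}
Under both assumptions, let $0\le\delta\le\delta_0$ and $0<\varepsilon\le1$. The least $p\ge1$ for which some $\delta$-local system has $E_p(\D)\le\varepsilon$ satisfies
\[
p^{1/k}\asymp\begin{cases}\varepsilon^{-1/(k\sigma)},&\varepsilon\ge\delta^{k\sigma},\\[2pt] \delta^{-1}\log\big(e\,\delta^{k\sigma}/\varepsilon\big),&\varepsilon<\delta^{k\sigma},\end{cases}
\]
with constants independent of $\varepsilon$ and $\delta$.
\end{corollary}

\begin{remark}
The jump in \eqref{eq:cut} is useful. Suppose that $\D[\Omega(a)]$ translates the block and is $L$-Lipschitz on vertical segments. A point at depth $s$ below the base is then displaced by at least $|a-a_0|-(L+1)s$. So $\delta$-locality forces $L+1\ge0.2|F|/\delta$. The two pieces of $\D_\delta$ have bounded distortion for all $\delta$.
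\end{remark}

\begin{remark}
Theorem \ref{thm:lower} also bounds the expected loss when the source is a centred Gaussian field on $V$ with squared-exponential covariance, independent of $a$. Conditioning on its value at one point writes the field as $Xf_*+f'$. Here $f_*$ is positive and entire, and $X$ is a centred Gaussian variable independent of $f'$. The squared distance to $W$ is a quadratic form in the source, so its mean is at least $\mathbb EX^2$ times its value at $f_*$.
\end{remark}

\section{Theoretical examples}\label{sec:examples}

Let $K=\{y<0\}\cup\{x_1>0,\ x_2>0\}\subset\R^3$. Define $\lambda>0$ so that $\lambda(\lambda+1)$ is the first Dirichlet eigenvalue of the intersection of $K$ with the unit sphere. The cone $K$ lies strictly between a half-space and a wedge of opening $3\pi/2$. By strict domain monotonicity, $2/3<\lambda<1$.

\begin{theorem}\label{thm:examples}
Assumptions \ref{ass:decay} and \ref{ass:nondeg} hold in the following cases, where $\ell=0.15$.
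\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & cross-section $F$ & $\beta$ & $\sigma$\\ \hline
$2$ & interval $(-\ell,\ell)$ & $5/3$ & $5/3$\\ \hline
$3$ & disc $\{|x|<\ell\}$ & $13/6$ & $5/6$\\ \hline
$3$ & square $(-\ell,\ell)^2$ & $2+\lambda$ & $(3+2\lambda)/4\in(13/12,\,5/4)$\\ \hline
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
See Appendix \ref{app:examples}.
\end{proof}

The two spatial examples differ for a geometric reason. A straight edge is insensitive to motion along itself, so for the square the rate is set by the vertices. The rim of the disc has normals in all horizontal directions, and its edge singularity reaches all frequencies.

In the first two cases the lower bound for D2E is attained as well.

\begin{theorem}\label{thm:d2e}
For the interval and the disc, $\overline E_p^{\rm ext}\le Cp^{-\sigma}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:d2e}.
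\end{proof}

On the example of \cite{xjt} we therefore have
\[
E_p(\D_0)\asymp E_p^{\rm ext}\asymp p^{-5/3},\qquad \overline E_p(\D_\delta)\le Cp^{-5/3}e^{-c\delta p}.
\]
Accuracy $\varepsilon$ requires order $\varepsilon^{-3/5}$ trunk functions in either original subframework. Once the cut is lowered by a fixed small $\delta>0$, D2D requires only order $\log(1/\varepsilon)$ as $\varepsilon\to0$.

\section{Conclusions}\label{sec:conclusions}

For the three sliding blocks studied here, keeping the identity on the whole main body limits every linear trunk to an algebraic rate, and we have found its exponent. The limit arises because the cut passes through the moving singularities. Lowering the cut removes it, and no deformation that moves the same small volume does better, up to constants in the prefactor and in the exponential.

The results concern trunk dimension, not total network size or training. They do not cover nonlinear decoders, or deformations whose identity region moves with the block. The best constant in the exponential is not determined, and for D2E with the square block we prove only the lower bound.

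\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:split}}\label{app:split}

Let $J_a=\det D\Phi_a=1+(a-a_0)\cdot\nabla_x\zeta\ge1/3$. A change of variables gives
\[
\int_{\Omega_0}J_a(D\Phi_a)^{-1}(D\Phi_a)^{-T}\nabla v_a\cdot\nabla\psi=\int_{\Omega_0}J_a\,(f\circ\Phi_a)\,\psi,\qquad\psi\in H_0^1(\Omega_0).
\]
The coefficient matrix extends holomorphically in $a$ with values in $L^\infty$, and it remains uniformly coercive on a complex neighbourhood of $A$. The Lax--Milgram lemma gives a holomorphic extension $v_z$, linear in $f$, with $\norm{v_z}_{H^1}\le C\sup_{\Omega_0}|f\circ\Phi_z|$. On the block and on $\mathcal O$ we have $\zeta=1$, which gives the stated equation.

The function $w_a$ is harmonic in $Q$, with trace $g_a$ on the top face and zero on the other faces. On those other faces, $\zeta=0$ and $u_a=v_a$. On the top face, $(1-\zeta)v_a=0$. Hence $r_a$ is characterized by
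\[
-\Delta r_a=f\ \text{ in }Q,\qquad r_a-(1-\zeta)v_a\in H_0^1(Q),\qquad r_a=v_a\ \text{ on }M\setminus Q.
\]
These conditions with $v_z$ in place of $v_a$ define the holomorphic extension $r_z$.

Finally, consider a Hilbert-valued map that is holomorphic and bounded by $B$ on our neighbourhood. By Bernstein's theorem, its Chebyshev expansion of degree $j$ in each variable has error at most $CBe^{-cj}$ on $A$. Its $(j+1)^k$ coefficients span the required space. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $G_a$ be the trace of $v_a$ on $\{y=0\}$, so that $g_a(x)=G_a(x-a+a_0)$. Each sine coefficient is a combination of $2^k$ Fourier coefficients, so Assumption \ref{ass:decay} gives $|\langle g_a,e_n\rangle|\le Cb(n)$. For $R\ge1$ put
\[
\Gamma_R=\{n:b(n)\ge R^{-\beta}\}\cup\{n:|n|\le R\}.
\]
Summing over the ranges $(2^{j+1}R)^{-\beta}\le b(n)<(2^jR)^{-\beta}$, $j\ge0$, and using \eqref{eq:b}, we get
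\begin{equation}\label{eq:tail}
\#\Gamma_R\le CR^k,\qquad\sum_{n\notin\Gamma_R}\langle g_a,e_n\rangle^2\le CR^{k-2\beta}.
\end{equation}
Let $P_N$ be the orthogonal projection of $L^2(I)$ onto the modes with $|n|\le N$.

\begin{lemma}\label{lem:band}
There are $c_1>0$ and $N_0\ge4$ such that, if $N\ge N_0$ and $Y\subset L^2(I)$ has dimension at most $c_1N^k$, then
\[
\int_A\dist(P_Ng_a,Y)^2da\ge c_1N^{k-2\beta}.
\]
\end{lemma}
\begin{proof}
We find a frequency band that carries enough energy, and then show that no single direction captures much of it.

The support of $g_a$ lies in $[0.15,0.85]^k$. For small $h$, the operator $D_h$ therefore multiplies its sine coefficients by $\prod_i(-4\sin^2(\pi n_ih/2))$. Let $\gamma=2\beta/k\in(1,5)$ and $\vartheta=\min\{\gamma-1,5-\gamma\}$. The sum $\sum_{j\ge1}\min\{1,jh\}^4j^{-\gamma}$ is at most $Ch^{\gamma-1}$. For $\Lambda\ge2$, its terms with $jh\notin[1/\Lambda,\Lambda]$ contribute at most $C\Lambda^{-\vartheta}h^{\gamma-1}$. By \eqref{eq:b}, the modes outside
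\[
\mathcal N=\{n:1/\Lambda\le n_ih\le\Lambda\text{ for all }i\}
\]
thus contribute at most $C\Lambda^{-\vartheta}h^{2\beta-k}$ to $\norm{D_hg_a}^2$. Fix $\Lambda$ so that this is at most half of the bound in Assumption \ref{ass:nondeg}, and take $h=\Lambda\sqrt k/N$. With $P_{\mathcal N}$ the projection onto the modes in $\mathcal N$, we obtain
\begin{equation}\label{eq:energy}
\norm{P_{\mathcal N}g_a}^2\ge cN^{k-2\beta}.
\end{equation}
On $\mathcal N$ we have $|n|\le N$ and $b(n)\le CN^{-\beta}$.

Choose $\kappa\le0.2$ so that Lemma \ref{lem:split} applies on the closed polydisc of radius $\kappa$ about $a_0$. Let $A'$ be the cube $|a-a_0|_\infty\le\kappa/2$. Cauchy's estimates bound the Taylor coefficient of $v_z$ of order $\alpha$ by $C\kappa^{-|\alpha|}$ in $H_0^1$. They bound its Laplacian in $C^{m_0}(\mathcal O)$ in the same way. By Assumption \ref{ass:decay}, its trace $G^{(\alpha)}$ satisfies $|\widehat{G^{(\alpha)}}(\xi)|\le C\kappa^{-|\alpha|}b(n)$.

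Let $\psi$ be a unit vector in the range of $P_{\mathcal N}$. Write $\psi=\sum_\xi\psi_\xi e^{-i\xi\cdot x}$, where $|\xi_i|=\pi n_i$, $n\in\mathcal N$ and $\sum|\psi_\xi|^2\le1$. For $a\in A'$,
\[
\langle g_a,\psi\rangle=\sum_\alpha(a-a_0)^\alpha\sum_\xi\psi_\xi\,\widehat{G^{(\alpha)}}(\xi)\,e^{-i\xi\cdot(a-a_0)}.
\]
The exponentials are orthogonal on a cube of side $2$. Hence the $L^2(A')$ norm of this function of $a$ is at most $C\sum_\alpha2^{-|\alpha|}N^{-\beta}\le CN^{-\beta}$. Apply this to an orthonormal basis of $P_{\mathcal N}Y$ and use \eqref{eq:energy}:
\[
\int_{A'}\dist(P_{\mathcal N}g_a,P_{\mathcal N}Y)^2da\ge cN^{k-2\beta}-C(\dim Y)N^{-2\beta}.
\]
Since $P_{\mathcal N}P_N=P_{\mathcal N}$, the lemma follows for small $c_1$.
\end{proof}

Now let $S\subset Q$ have $|Q\setminus S|\le\delta$, and let $W\subset L^2(S)$ have dimension at most $p$. Let $\omega_a\in W$ be the best approximation to $w_a|_S$, and put $\varepsilon^2=\int_A\norm{w_a-\omega_a}_{L^2(S)}^2da$. Set
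\[
N=\max\{N_0,(2p/c_1)^{1/k}\},\qquad R=LN,
\]
where the constant $L\ge1$ is chosen in step 3. By \eqref{eq:tail}, there is $\eta>0$ that depends on $L$ but not on $N$ and satisfies $2^{k+1}\eta\,\#\Gamma_R\le c_1N^k/2$. Assume $\delta\le\eta/16$.

1. We select a horizontal slice. Put $s_0=4\delta/\eta+1/N\le1/2$ and $S_s=\{x:(x,-s)\in S\}$. By Fubini's theorem and Markov's inequality, each of the conditions
\begin{equation}\label{eq:slice}
|I\setminus S_s|\le\eta,\qquad\int_A\norm{(w_a-\omega_a)(\cdot,-s)}_{L^2(S_s)}^2da\le4N\varepsilon^2
\end{equation}
fails on at most a quarter of $(0,s_0)$. Fix $s\in(0,s_0)$ for which both hold and a basis of $W$ has square-integrable slices. Let $W_s$ be the span of these slices, and let $\varepsilon_a$ be the norm inside the integral in \eqref{eq:slice}.

Since $s\le1/2$, we have $\frac12e^{-\pi|n|s}\le\mu_n(s)\le e^{-\pi|n|s}$. Split $w_a(\cdot,-s)=q_a+q_a'$, where $q_a$ contains the modes in $\Gamma_R$. By \eqref{eq:tail},
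\[
\norm{q_a'}_{L^2(I)}\le Ce^{-\pi Ns}R^{k/2-\beta}.
\]

2. We fill in the missing part of the slice. On $Z=\operatorname{span}\{e_n:n\in\Gamma_R\}$, the quadratic form $q\mapsto\int_{I\setminus S_s}q^2$ has trace at most $2^k\eta\,\#\Gamma_R$. Let $Z_0$ be spanned by its eigenvectors with eigenvalue greater than $1/2$, and $Z_1$ by the others. Then $\dim Z_0\le c_1N^k/2$. The two spaces are orthogonal both in $L^2(I)$ and in $L^2(S_s)$, and $\norm q_{L^2(I)}\le\sqrt2\norm q_{L^2(S_s)}$ on $Z_1$.

Define $T:L^2(S_s)\to Z_1$ by projecting orthogonally onto $Z_1|_{S_s}$ and then inverting the restriction. We have $\norm T\le\sqrt2$, and $q-T(q|_{S_s})\in Z_0$ for all $q\in Z$. Therefore
\[
\dist_{L^2(I)}(q_a,\,Z_0+TW_s)\le\sqrt2\,(\varepsilon_a+\norm{q_a'}).
\]

3. We return to the wall. Apply the sine multiplier that equals $\mu_n(s)^{-1}$ for $|n|\le N$ and zero otherwise. It has norm at most $2e^{\pi Ns}$ and sends $q_a$ to $P_Ng_a$. It sends $Z_0+TW_s$ to a space of dimension at most $c_1N^k/2+p\le c_1N^k$. Lemma \ref{lem:band} and \eqref{eq:slice} give
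\[
\sqrt{c_1}\,N^{k/2-\beta}\le Ce^{\pi Ns_0}N^{1/2}\varepsilon+C(LN)^{k/2-\beta},
\]
with $C$ independent of $L$ and $\eta$. Since $\beta>k/2$, we can fix $L$ so that the last term is at most half of the left side. As $Ns_0=1+4\delta N/\eta$ and $N\asymp p^{1/k}$, we obtain
\begin{equation}\label{eq:wlower}
\varepsilon\ge cN^{k/2-\beta-1/2}e^{-4\pi\delta N/\eta}\ge c\,p^{-\sigma}e^{-C\delta p^{1/k}}.
\end{equation}

4. We pass from $w_a$ to $u_a$. Given a $p$-dimensional space for $u_a|_S$, add to it the space of Lemma \ref{lem:split} for $r_a$, and apply \eqref{eq:wlower} with dimension $2p$. The root mean square distance of $u_a|_S$ from the given space is then at least
\[
c\,p^{-\sigma}e^{-C\delta p^{1/k}}-C'e^{-c'p^{1/k}}.
\]
Take $\delta_0\le\eta/16$ with $C\delta_0\le c'/2$. The second term is at most half of the first for all $p\ge p_0$, where $p_0$ does not depend on $\delta\le\delta_0$. Smaller $p$ are covered by monotonicity in $p$.

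A $\delta$-local system satisfies $u_a\circ\D[\Omega(a)]=u_a$ on its set $S$, which proves the D2D bound. For D2E take $S=Q$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

By \eqref{eq:cut},
\[
u_a\circ\D_\delta[\Omega(a)]=v_a\mathbf 1_{y\ge-\delta}+r_a\mathbf 1_{y<-\delta}+w_a\mathbf 1_{y<-\delta}.
\]
Lemma \ref{lem:split} approximates the first two terms within $Ce^{-cp^{1/k}}$. This is smaller than the claimed bound after adjusting constants. For the third term, keep the modes of \eqref{eq:w} in $\Gamma_R$. All omitted modes have $|n|>R$, so by \eqref{eq:tail} the squared error is at most
\[
\sum_{n\notin\Gamma_R}\langle g_a,e_n\rangle^2\int_\delta^\infty e^{-2\pi|n|s}ds\le CR^{k-2\beta-1}e^{-2\pi\delta R}.
\]
Taking $R$ to be a small multiple of $p^{1/k}$ proves the first claim for large $p$. For bounded $p$ it is trivial.

Now let $\norm f_{C^m(V)}\le1$. Assumption \ref{ass:decay} still gives \eqref{eq:tail}, so the third term is treated as before. For the first two, Jackson's theorem provides a polynomial $P$ of degree $j$ in each variable with $\norm{f-P}_{C(V)}\le Cj^{-m}$. Replacing $f$ by $P$ changes $v_a$ and $r_a$ by at most $Cj^{-m}$.

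By Bernstein's growth inequality, $|P\circ\Phi_z|\le C^{j+1}$ on the complex neighbourhood of Lemma \ref{lem:split}. Chebyshev expansion in $a$ of degree $C'j$, with $C'$ large, therefore has error at most $Ce^{-j}$. Its coefficients are linear in $P$, so they lie in a fixed space of dimension at most $Cj^{d+k}$. Choose $j$ to be a small multiple of $p^{1/(2d-1)}$. \qed

\section{Proof of Theorem \ref{thm:examples}}\label{app:examples}

The \emph{exponent} of a cone is the degree of its positive homogeneous harmonic function with zero boundary values. It is $2/3$ for a planar sector or a spatial wedge of opening $3\pi/2$, and it is $\lambda$ for $K$.

\begin{lemma}\label{lem:cone}
Let $\mathcal K$ be one of these cones, with exponent $\nu$, and let $U\subset\mathcal K$ be open. Suppose that $v\in H^1(U\cap B_r)$ is bounded, vanishes on $\partial U\cap B_r$, and satisfies $|\Delta v|\le H$. Then, for $s\le r$,
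\[
\sup_{U\cap B_s}|v|\le C(s/r)^\nu\Big(\sup_{U\cap B_r}|v|+Hr^2\Big).
\]
\end{lemma}
\begin{proof}
First let $U=\mathcal K$ and $H=0$. Expansion in spherical Dirichlet eigenfunctions bounds the root mean square of $v$ on $\partial B_s$ by $(s/r)^\nu\sup|v|$. The zero extension of $|v|$ is subharmonic, which gives the claim.

In general, scale to $r=1$. The zero extension of $|v|$ satisfies $-\Delta|v|\le H$. It is therefore at most $\sum_{j\ge0}h_j$, with the following functions on $\mathcal K\cap B_1$. The function $h_0$ is harmonic with boundary values $|v|$. For $j\ge1$, $h_j$ has zero boundary values and source $H\mathbf 1_{2^{-j}\le|\cdot|<2^{1-j}}$. Comparison with the Green function of the ball gives $h_j\le CHj4^{-j}$. Since $h_j$ is harmonic in $\mathcal K\cap B_{2^{-j}}$, the first case gives $h_j\le CHj4^{-j}(2^js)^\nu$ on $B_s$. These bounds are summable because $\nu<2$.
\end{proof}

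We also use the interior estimates of \cite{gt} and the following standard fact. Suppose that, within a ball, the domain is invariant under a translation or rotation with generator $\partial_\tau$. Difference quotients show that $\partial_\tau^jv$ is locally in $H^1$, vanishes on the boundary, and has Laplacian $\partial_\tau^j\Delta v$. Caccioppoli's inequality and local boundedness of subsolutions then bound $\partial_\tau^jv$ on smaller balls.

\textbf{Assumption \ref{ass:decay}.} Take $m_0$ large and normalize $\norm v_{L^2}+\norm{\Delta v}_{C^{m_0}(\mathcal O)}=1$. Then $v$ is bounded near the base. Since $F$ is convex, $\Omega_0$ lies in a sector or wedge of opening $3\pi/2$ placed at any point of the rim. We will repeatedly use the bound
\begin{equation}\label{eq:dyadic}
\sum_{t\text{ dyadic}}t^\gamma\min\{1,(tn)^{-2}\}\le C_\gamma n^{-\gamma},\qquad0<\gamma<2.
\end{equation}

\emph{Interval.} Let $t$ be the distance from a point of the base to the rim. Lemma \ref{lem:cone} and interior estimates on balls of radius comparable to $t$ give $|G^{(j)}|\le Ct^{2/3-j}$ for $j\le2$. Split $G$ by a smooth dyadic partition in $t$, and integrate each piece by parts either twice or not at all. By \eqref{eq:dyadic} we can take $b(n)=n^{-5/3}$, which satisfies \eqref{eq:b}.

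\emph{Disc.} Use polar coordinates $(\varrho,\theta)$ about the axis, and let $t=\ell-\varrho$. The part of $G$ cut off smoothly to $\varrho<3\ell/4$ has Fourier transform $O(|\xi|^{-3})$. For $\varrho>\ell/2$, apply the preceding argument to $\partial_\theta^lv$. This gives
\[
|\partial_\varrho^j\partial_\theta^lG|\le Ct^{2/3-j},\qquad j\le2,\quad l\le J,
\]
for any fixed $J$, provided $m_0$ is large enough.

By stationary phase \cite[Chapter VIII]{stein}, there are an integer $J$ and linear maps $T_\pm$ such that, for $s$ bounded away from zero and $j\le2$,
\[
\int_0^{2\pi}\psi(\theta)e^{-is\cos\theta}d\theta=\sum_\pm e^{\pm is}(T_\pm\psi)(s),\qquad|\partial_s^jT_\pm\psi|\le Cs^{-1/2-j}\norm\psi_{C^J}.
\]
Use this with $s=\varrho|\xi|$ and with $\theta$ measured from the direction of $\xi$. Up to a unimodular factor, the remaining part of $\widehat G(\xi)$ becomes two integrals in $\varrho$ with phases $e^{\pm i\varrho|\xi|}$. The $j$th derivatives of their amplitudes are at most $C|\xi|^{-1/2}t^{2/3-j}$. The dyadic argument now gives $b(n)=|n|^{-13/6}$, which satisfies \eqref{eq:b}.

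\emph{Square.} Let $t_i$ be the distance from $x_i$ to the ends of its interval. We claim that
\begin{equation}\label{eq:square}
|\partial_1^{j_1}\partial_2^{j_2}G|\le C\min(t_1,t_2)^{2/3}\max(t_1,t_2)^{\lambda-2/3}\,t_1^{-j_1}t_2^{-j_2},\qquad j_1,j_2\le2.
\end{equation}
Assume $t_1\le t_2$ and put $r=t_2/20$. On the ball of radius $4r$ about the point, Lemma \ref{lem:cone} at the nearest vertex gives $|v|\le Ct_2^\lambda$. In this ball the domain is invariant in the direction $x_2$. Hence $|\partial_2^jv|\le Ct_2^{\lambda-j}$ on the ball of radius $3r$.

If $t_1\ge r$, interior estimates give \eqref{eq:square}. Otherwise apply Lemma \ref{lem:cone} to $\partial_2^jv$ at the nearest point of the rim, with radius $2r$. It gives $|\partial_2^jv|\le C(t_1/t_2)^{2/3}t_2^{\lambda-j}$ on the ball of radius $t_1/2$ about our point. Interior estimates on that ball give \eqref{eq:square} again.

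Because $\lambda-2/3<2/3$, the product of the first two powers in \eqref{eq:square} is at most both $t_1^{2/3}t_2^{\lambda-2/3}$ and $t_2^{2/3}t_1^{\lambda-2/3}$. Use a product dyadic partition, and put the power $2/3$ on the variable with the larger frequency. Applying \eqref{eq:dyadic} in each variable gives
\[
b(n)=n_+^{-5/3}\,n_-^{-1/3-\lambda},\qquad n_+=\max_in_i,\quad n_-=\min_in_i.
\]
This is at most $(n_1n_2)^{-1-\lambda/2}$. The inequality $b(n)\ge R^{-2-\lambda}$ forces $n_-\le R$ and $n_+\le R(R/n_-)^{(1+3\lambda)/5}$. Since $(1+3\lambda)/5<1$, there are at most $CR^2$ such $n$. This proves \eqref{eq:b}.

\textbf{Assumption \ref{ass:nondeg}.} If $\psi\in H_0^1(\Omega(a))$ has bounded Laplacian, the maximum principle and $\min_Vf>0$ give $u_a\ge c\psi$. We use translates of a single such $\psi$, so that $c$ is uniform in $a$.

For the interval and the square, consider the vertex with the smallest coordinates and take it as origin. Let $\nu$ be the exponent there, namely $2/3$ or $\lambda$. Let $\psi$ be the positive homogeneous harmonic function of the cone, multiplied by a smooth radial cutoff that equals one near the vertex. Its Laplacian is bounded. By homogeneity, $\int_{(0,h)^k}g_a^2\ge ch^{2\nu+k}$ for small $h$.

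For $x\in(-h,0)^k$, only one point of the stencil of $D_h$ lies under the block, so $D_hg_a(x)=g_a(x+h\mathbf 1)$ with $\mathbf 1=(1,\dots,1)$. Since $2\nu+k=2\beta-k$ in both cases, the assumption follows.

For the disc, let $\psi_0(\varrho,y)$ be the planar barrier just used, placed at the corner $(\ell,0)$ of the meridian section. Put $\psi=\varrho^{-1/2}\psi_0$. Then
\[
\Delta\psi=\varrho^{-1/2}\Big(\partial_\varrho^2+\partial_y^2+\frac1{4\varrho^2}\Big)\psi_0
\]
is bounded, and so $g_a\ge ct^{2/3}$ near the rim.

Consider the points $x'$ under the block with $h/4<t<h/2$ for which both components of the nearest outward normal are at most $-0.6$. They form a set of area at least $ch$. For each of them, all points $x'-hj$ with $j\in\{0,1,2\}^2\setminus\{0\}$ lie outside the disc. Hence $D_hg_a(x'-h\mathbf 1)=g_a(x')\ge ch^{2/3}$. It follows that $\norm{D_hg_a}^2\ge ch^{7/3}=ch^{2\beta-k}$. \qed

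\section{Proof of Theorem \ref{thm:d2e}}\label{app:d2e}

On $M$, use the space of Appendix \ref{app:upper} with $\delta=0$, extended by zero. It remains to approximate $u_a$ on the moving block by functions supported in $\{y>0\}$.

Let $B_0=(F+a_0)\times(0,0.3)$, and let $\rho$ denote the distance to the rim. Near the base, Lemma \ref{lem:cone} and Schauder estimates up to the smooth lateral wall give $|\nabla^jv_z|\le C\rho^{2/3-j}$ in $B_0$ for $j\le2$. Away from the base, $v_z$ is bounded in $H^2$. This follows by cutting off in $y$ and using the $H^2$ regularity of the Dirichlet problem on the convex set $B_0$ \cite[Theorem 3.2.1.2]{grisvard}. Both bounds are uniform for $z$ in the complex neighbourhood of Lemma \ref{lem:split}.

Let $\chi_h$ be a smooth cutoff at scale $h$ that vanishes for $\rho<h$ and equals one for $\rho>2h$. The rim has codimension two, so
\[
\norm{(1-\chi_h)v_z}_{L^2(B_0)}\le Ch^{5/3},\qquad\norm{\chi_hv_z}_{H^2(B_0)}\le Ch^{-1/3}.
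\]
Fix a bounded extension operator $\mathcal E:H^2(B_0)\to H^2(\R^d)$, and set
\[
\tilde u_a(x,y)=\big(\mathcal E(\chi_hv_a)\big)(x-a+a_0,\,y).
\]
On the moving block, $\tilde u_a$ differs from $u_a$ by at most $Ch^{5/3}$ in $L^2$. By Cauchy's estimates, $a\mapsto\tilde u_a$ is a $C^2$ map into $L^2(\R^d)$ with second derivatives bounded by $Ch^{-1/3}$. Multilinear interpolation on a grid of mesh $h$ in $A$ therefore has error at most $Ch^{5/3}$, and it uses at most $Ch^{-k}$ fixed functions. Restrict these to $V\cap\{y>0\}$ and take $h\asymp p^{-1/k}$. The error is at most $Cp^{-5/(3k)}$, and $5/(3k)=\sigma$ in both cases. \qed

\begin{thebibliography}{99}
\bibitem{agu} F. Arbes, C. Greif, and K. Urban. The Kolmogorov $N$-width for linear transport: exact representation and the influence of the data. \emph{Adv. Comput. Math.}, 51, 2025.
\bibitem{bl} I. Babu\v{s}ka and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. \emph{Multiscale Model. Simul.}, 9, 2011.
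\bibitem{bct} L. Brandolini, L. Colzani, and G. Travaglini. Average decay of Fourier transforms and integer points in polyhedra. \emph{Ark. Mat.}, 35, 1997.
\bibitem{cd} A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. arXiv:1502.06795, 2015.
\bibitem{gt} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{grisvard} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.
\bibitem{hs} H. Harbrecht and C. Schwab. Neural shape operator surrogates -- expression rate bounds. arXiv:2604.18012, 2026.
\bibitem{mionet} P. Jin, S. Meng, and L. Lu. MIONet: learning multiple-input operators via tensor product. \emph{SIAM J. Sci. Comput.}, 44, 2022.
\bibitem{kbr} E. N. Karatzas, F. Ballarin, and G. Rozza. Projection-based reduced order models for a cut finite element method in parametrized domains. \emph{Comput. Math. Appl.}, 79, 2020.
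\bibitem{landau} H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.}, 117, 1967.
\bibitem{lmk} S. Lanthaler, S. Mishra, and G. E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.}, 6, 2022.
\bibitem{geofno} Z. Li, D. Z. Huang, B. Liu, and A. Anandkumar. Fourier neural operator with learned deformations for PDEs on general geometries. \emph{J. Mach. Learn. Res.}, 24, 2023.
\bibitem{deeponet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nat. Mach. Intell.}, 3, 2021.
\bibitem{mr} V. Maz'ya and J. Rossmann. \emph{Elliptic Equations in Polyhedral Domains}. American Mathematical Society, 2010.
\bibitem{or} M. Ohlberger and S. Rave. Reduced basis methods: success, limitations and future challenges. \emph{Proceedings of ALGORITMY}, 2016.
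\bibitem{rw} D. Rim and G. Welper. Performance bounds for reduced order models with application to parametric transport. arXiv:2310.14391, 2023.
\bibitem{sp} K. Smetana and A. T. Patera. Optimal local approximation spaces for component-based static condensation procedures. \emph{SIAM J. Sci. Comput.}, 38, 2016.
\bibitem{stein} E. M. Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{taddei} T. Taddei. A registration method for model order reduction: data compression and geometry reduction. arXiv:1906.11008, 2019.
\bibitem{xjt} S. Xiao, P. Jin, and Y. Tang. A deformation-based framework for learning solution mappings of PDEs defined on varying domains. arXiv:2412.01379, 2024.
\bibitem{dimon} M. Yin et al. DIMON: learning solution operators of partial differential equations on a diffeomorphic family of domains. arXiv:2402.07250, 2024.
\end{thebibliography}

\end{document}
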